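# A speed limit for Newton-based stochastic extremum seeking with four or more parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the convergence rate of Newton-based stochastic extremum seeking can be assigned arbitrarily when the time scale $\varepsilon$ of the perturbation is fixed. The demodulation vector is kept, but the output that multiplies it may be replaced by any causal scalar signal. For sines of Ornstein–Uhlenbeck processes and a constant estimate of the inverse Hessian, we prove that arbitrarily large almost sure rates are attainable if and only if there are at most three parameters. With four or more, the best rate is a finite multiple of $1/\varepsilon$, even if the map is known. A limit independent of the gain persists when the estimate varies at a bounded relative rate. For $n$ independent copies of a Gaussian perturbation generated by a stable all-pole filter of order $m$, we find the best rate exactly. It is minus the sum of the poles divided by $n-m-1$ if $n\ge m+2$, and infinite otherwise.

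## 1. Introduction

Extremum seeking drives the input of an unknown map to an optimum using output measurements alone (Krstic & Wang, 2000). Newton-based schemes multiply the gradient estimate by an estimate of the inverse Hessian, so that the designer's gains set the decay rate of the average system (Ghaffari, Krstic, & Nešić, 2012).

Liu and Krstic (2014) developed such a scheme with sines of Ornstein–Uhlenbeck (OU) processes as perturbations. They proved local exponential bounds with an assignable rate, almost surely and in probability, as the time scale $\varepsilon$ of the perturbation tends to zero. Later designs treat input delays (Silva, Pellanda, & Oliveira, 2025) and, with periodic perturbations, fixed-time convergence (Poveda & Krstic, 2020). In these results the gain is chosen first and the perturbation is then made fast enough.

In this paper we determine when that order can be reversed. We fix the perturbation and allow high gains, time-varying scalar gains and any causal processing of the output. Averaging says nothing in this regime. Bandwidth alone is no obstacle either, since sinusoids of fixed frequencies allow the error to be removed in any prescribed time (Remark 2.1).

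For random perturbations the answer depends on the number $n$ of parameters. With the signals of Liu and Krstic and a constant inverse-Hessian estimate, the attainable rates are unbounded for $n\le3$ and bounded for $n\ge4$. The bound extends to estimates with bounded relative rate of change, and to finite time intervals with a small residual error. With identically distributed OU signals and no sine, the limit already appears at $n=3$ and equals $1/((n-2)\varepsilon)$. On quadratic maps, a high-gain Newton law with the exact inverse Hessian and two-point measurements approaches this value.

The closest earlier lower bound that we know of is due to Jägersküpper (2007). It concerns discrete-time search along independent, uniformly random lines; see Stich, Müller, and Gärtner (2013) for convergence rates of such methods. Bounds per step do not apply here, because every time interval offers a continuum of correlated directions that span the whole space.

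Our best rate is an analogue of the control capacity that Ranade and Sahai (2017) computed for scalar discrete-time systems with independent random input gains. Colonius and Mazanti (2015) obtained arbitrary almost sure rates for a class of randomly switched systems. Chitour, Mason, and Prandi (2020) bounded the rate of the gradient law under the worst persistently exciting signal, whereas we fix the signal and optimize the law. Our proofs use the non-collision argument of McKean (1969), which Bru (1991) applied to Wishart determinants, and the projections of Kaczmarz (1937).

Section 2 describes the class of algorithms. Section 3 solves the Gaussian case, where the mechanism is simplest. Section 4 treats sines of OU processes.

## 2. Newton algorithm with an arbitrary output signal

Let $\eta_1,\dots,\eta_n$ be independent stationary OU processes,
$$
d\eta_i=-\varepsilon_i^{-1}\eta_i\,dt+\sigma_i\,dW_i,\qquad \sigma_i=q_i/\sqrt{\varepsilon_i},\quad q_i>0,
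$$
with joint invariant distribution $\mu$. We write $\varepsilon=\varepsilon_1$ and keep the ratios $\varepsilon_i/\varepsilon$ fixed. The demodulation vector of Liu and Krstic (2014) is $M=Ds$, where $s=(\sin\eta_1,\dots,\sin\eta_n)^T$ and $D$ is a constant positive diagonal matrix.

For the error $\tilde\theta=\hat\theta-\theta^*$, their schemes for static maps and for dynamic systems read, respectively,
$$
\dot{\tilde\theta}=-K\Gamma Mu, \tag{1}
$$
$$
\dot{\tilde\theta}=-K\Gamma\hat G,\qquad \dot{\hat G}=-h_1\hat G+h_1Mu. \tag{2}
$$
Here $K$ is a positive diagonal gain, $\Gamma$ estimates the inverse Hessian, and $u$ is the output or its washed-out version. We allow much more general signals.

**Assumption 2.1.** The scalar signal $u$ has locally integrable paths and is progressively measurable for a filtration in which $W$ is a Wiener process. The matrix $\Gamma$ is adapted, locally Lipschitz in time and invertible, and $\Gamma^{-1}$ has bounded paths. The initial state of the algorithm is deterministic.

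Thus $u$ may use knowledge of the map, and it absorbs any time-varying scalar gain or common amplitude factor. It may not use the future of the perturbation.

Put $E=-D^{-1}\Gamma^{-1}\dot\Gamma D$. For (1), the variable $z=(K\Gamma D)^{-1}\tilde\theta$ satisfies $\dot z=-su+Ez$. For (2), the variables $\zeta=(K\Gamma D)^{-1}\tilde\theta$ and $z=\zeta-h_1^{-1}D^{-1}\hat G$ satisfy
$$
\dot z=-su+E\zeta,\qquad \dot\zeta=E\zeta+h_1(z-\zeta).
$$
Both are instances of the error system
$$
\dot Z=-\begin{pmatrix}s\\0\end{pmatrix}u+\xi,\qquad Z=\begin{pmatrix}z\\ \zeta\end{pmatrix},\qquad |\xi(t)|\le\beta(t)|Z(t)|, \tag{3}
$$
with $\beta$ locally bounded. For (1), $\zeta$ is absent and $\beta=\|E\|$. For (2), we can take $\beta=2(\|E\|+h_1)$. If $\Gamma$ is constant, for instance the exact inverse Hessian, both schemes give
$$
\dot z=-su. \tag{4}
$$

The rate of a trajectory is
$$
R(Z)=-\limsup_{t\to\infty}t^{-1}\log|Z(t)|.
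$$
By Assumption 2.1, the rate of $\tilde\theta$ in (1), or of $(\tilde\theta,\hat G)$ in (2), is at most $R(Z)$. We define the *speed limit* $\gamma^*$ as the supremum of all $\gamma$ such that, for each $z(0)\neq0$, some $u$ gives $R(z)\ge\gamma$ a.s. in (4).

**Remark 2.1.** Suppose instead that $s_i=\sin\omega_it$ with distinct positive frequencies. Then $\mathcal G=\int_0^Tss^Tdt$ is invertible, and $u=s^T\mathcal G^{-1}z(0)$ gives $z(T)=0$, for every $n$ and every $T>0$.

**Remark 2.2.** The signals constructed below use $z$. For a noise-free quadratic map they can be computed from output data. Hold $u=0$ for an initial period and sample the output $(n+1)(n+2)/2$ times. The perturbed inputs have a joint density, so these samples a.s. determine the map.

Symbols introduced from now on are local to their subsection or appendix, unless we refer back to them. Positive constants $c,C$ may change from line to line.

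## 3. Exact speed limit for Gaussian perturbations

Throughout this section, $s$ in (4) is replaced by a vector $\varphi$ of independent stationary solutions of
$$
\varphi_i^{(m)}+p_{m-1}\varphi_i^{(m-1)}+\dots+p_0\varphi_i=\sigma\dot W_i,\qquad\sigma>0, \tag{5}
$$
with a common Hurwitz polynomial. Minus the sum of its roots is $\omega=p_{m-1}$. OU signals correspond to $m=1$ and $\omega=1/\varepsilon$.

The $n\times m$ matrix $X=[\varphi,\dot\varphi,\dots,\varphi^{(m-1)}]$ satisfies $dX=XA^Tdt+dW\,b^T$, where $A$ is the companion matrix and $b=(0,\dots,0,\sigma)^T$. Its rows are independent $N(0,\Sigma)$ vectors, where $\Sigma>0$ and $A\Sigma+\Sigma A^T+bb^T=0$. Hence $b^T\Sigma^{-1}b=-2\operatorname{tr}A=2\omega$.

For $n\ge m$, let $J=b^T(X^TX)^{-1}b$. The ratio $b^T\Sigma^{-1}b/J$ has the $\chi^2_{n-m+1}$ distribution (Muirhead, 1982, Section 3.2). Therefore
$$
\tfrac12\mathbb EJ=\frac{\omega}{n-m-1}\quad(n\ge m+2),\qquad \mathbb EJ=\infty\quad(n=m,\ m+1). \tag{6}
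$$

### 3.1. Upper bound on the rate

Let $n\ge m+2$, $z(0)\ne0$ and $Y=[z,X]$. Initially $Y$ has full column rank a.s. The signal $u$ adds a multiple of one column of $Y$ to another, so it does not change $\det Y^TY$.

A Gram determinant is the Gram determinant of all columns but the last, times the squared distance from the last column to their span. Only the last column carries noise, and $\Delta\log|x|^2=2(k-2)/|x|^2$ in $\mathbb R^k$. While $Y$ has full rank, Itô's formula therefore gives
$$
\begin{aligned}
d\log\det X^TX&=\big(-2\omega+(n-m-1)J\big)dt+dN_1,\\
d\log\det Y^TY&=\big(-2\omega+(n-m-2)J'\big)dt+dN_2 .
\end{aligned}
$$
Here $N_1,N_2$ are continuous local martingales, and $\sigma^2/J$ and $\sigma^2/J'$ are the two squared distances. In particular $J'\ge J$.

The second drift is at least $-2\omega$. A loss of rank in finite time would thus force $N_2\to-\infty$, which Lemma A.1 excludes.

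The quotient $F=\det Y^TY/\det X^TX$ is the squared distance from $z$ to the column space of $X$. Subtracting the two equations, we obtain
$$
\log|z(t)|^2\ge\log F(t)\ge\log F(0)+N_2(t)-N_1(t)-\int_0^tJ\,d\tau .
$$
Lemma A.1 and the ergodic theorem now give $R(z)\le\frac12\mathbb EJ$ a.s.

### 3.2. Algorithms that approach the bound

Fix a sampling period $\Delta$. Let $X_k=X(k\Delta)$, and let $\Pi_k$ project orthogonally onto the complement of the column space of $X_k$. Lemma A.2 shows that these projections can be realized with an arbitrarily small loss of rate. If $n\le m$, then $\Pi_k=0$ and hence $\gamma^*=\infty$.

Let $n>m$. We have $X_{k+1}=X_ke^{A^T\Delta}+\Xi_k$, where $\Xi_k$ is independent of the past and has independent $N(0,\Delta bb^T+o(\Delta))$ rows. Let $v$ be a unit vector, known at time $k\Delta$, with $X_k^Tv=0$. By orthogonal invariance of $\Xi_k$, the conditional law of $|\Pi_{k+1}v|$ depends on $X_k$ but not on $v$.

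Each projection after the first therefore reduces the logarithm of the norm by the same expected amount,
$$
\lambda_\Delta=-\mathbb E\log|\Pi_1v|\ge\tfrac12\mathbb E\big[v^T\Xi_0(X_1^TX_1)^{-1}\Xi_0^Tv\big].
$$
As $\Delta\to0$, the bracket divided by $\Delta$ converges in law to $J$ times an independent $\chi_1^2$ variable. Fatou's lemma and Lemma A.2 give $\gamma^*\ge\frac12\mathbb EJ$.

For $m=1$, a constant-gain Newton law suffices. Let $f$ be quadratic with Hessian $H<0$, and take
$$
K=kI,\qquad \Gamma=H^{-1},\qquad M=\frac{\varphi}{a\,\mathbb E\varphi_1^2},\qquad u=\frac{f(\hat\theta+a\varphi)-f(\hat\theta-a\varphi)}2 . \tag{7}
$$
Then (1) becomes $\dot z=-\kappa\varphi\varphi^Tz$, with $\kappa=k/\mathbb E\varphi_1^2$. The variable $e=\varphi^Tz/|z|$ satisfies $\frac d{dt}\log|z|=-\kappa e^2$ and
$$
de=-\kappa e(|\varphi|^2-e^2)dt-\omega e\,dt+\sigma|z|^{-1}z^TdW .
$$

Choose a smooth $\psi$ with compact support in $\mathbb R^n\setminus\{0\}$ and $0\le\psi(\varphi)\le|\varphi|^{-2}$. The process $e^2\psi(\varphi)$ and its diffusion coefficient are bounded. Its drift is at least $\sigma^2\psi-2\kappa e^2-C_\psi|e|$, with $C_\psi$ independent of $\kappa$. Averaging over time and using the Cauchy–Schwarz inequality, we find
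$$
2R(z)+C_\psi\sqrt{R(z)/\kappa}\ \ge\ \sigma^2\mathbb E\psi\quad\text{a.s.}
$$
Now let $\kappa\to\infty$, and then let $\sigma^2\psi$ increase to $\sigma^2|\varphi|^{-2}=J$. Together with (6), this proves the following result.

**Theorem 3.1.** *Consider (4) with the perturbation (5), under Assumption 2.1. Then*
$$
\gamma^*=\frac{\omega}{n-m-1}\quad\text{if } n\ge m+2,\qquad \gamma^*=\infty\quad\text{if } n\le m+1 .
$$
*For every $u$ and every $z(0)\ne0$, we have $R(z)\le\gamma^*$ a.s. For $m=1$, the rate of the Newton law (1), (7) approaches $\gamma^*$ as $k\to\infty$, with bounds that do not depend on $H$.*

**Remark 3.1.** Within the family (5), the limit disappears exactly when the filter order is at least $n-1$.

## 4. Speed limit for sines of OU processes

We return to $s_i=\sin\eta_i$. The noise in $s_i$ has coefficient $\sigma_i\cos\eta_i$, which differs between channels and vanishes repeatedly. The rotational symmetry used in Section 3 is therefore lost.

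The time change $t\mapsto t/\varepsilon$ multiplies both $\beta$ and all rates by $\varepsilon$, so we carry out the analysis for $\varepsilon=1$. We write $\partial_i=\sigma_i\,\partial/\partial\eta_i$ and $\nabla=(\partial_1,\dots,\partial_n)^T$. The generator of $\eta$ is
$$
L=\frac12\sum_i\partial_i^2-\sum_i\frac{\eta_i}{\varepsilon_i\sigma_i}\,\partial_i .
$$

### 4.1. Four or more parameters

*Step 1. Define a distance that $u$ cannot change.* Let $y_i=\sigma_i^{-1}\cos\eta_i$, and let $\rho_j$ be the $j$th largest of the numbers $|y_i|$. Let $e_j$ be the $j$th elementary symmetric polynomial in $y_1^2,\dots,y_n^2$. For a small constant $\kappa\in(0,1]$, fixed in Appendix B, set
$$
r=\kappa\sqrt{e_3/e_1},\qquad w_i=\frac1{\sigma_i^2\cos^2\eta_i+r},
$$
$$
F(Z,\eta)=\min_{\alpha\in\mathbb R}\sum_iw_i(z_i-\alpha s_i)^2+|\zeta|^2 . \tag{8}
$$
The function $F$ is unchanged when a multiple of $s$ is added to $z$. Moreover $rF\le C|Z|^2$.

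These functions are smooth outside $\{\rho_3=0\}\cup\{s=0\}$. For $n\ge4$, that set is a locally finite union of affine subspaces of codimension at least two. Brownian motion started outside it never hits it. By Girsanov's theorem, neither does $\eta$.

*Step 2. Bound the drift.* Define
$$
V=(1+|\eta|^2)\Big(\frac1{\rho_2\rho_3}+\frac1{|s|^2}\Big)+|L\log r| . \tag{9}
$$
Appendix B proves that $V$ is $\mu$-integrable and that, along (3) and while $F>0$,
$$
\text{the drift of }\log(rF)\ \text{ is at least }\ -C(1+\beta^2)V(\eta). \tag{10}
$$

*Step 3. Integrate.* Let $z(0)\neq0$. Initially $F\ge c\operatorname{dist}^2(z(0),\mathbb Rs(0))>0$ a.s. By (10) and Lemma A.1, $F$ cannot reach zero in finite time. Consequently,
$$
\log\frac{|Z(t)|}{|z(0)|}\ge-U+N(t)-C_1\int_0^t(1+\beta^2)V(\eta)\,d\tau . \tag{11}
$$
Here $N$ is a continuous local martingale with $N(0)=0$, and $U$ is a finite random variable depending only on $\eta(0)$ and $z(0)/|z(0)|$. The law of the line $\mathbb Rs(0)$ has no atoms and projective space is compact. Hence $U$ is tight, uniformly in $z(0)$.

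Put $C_0=C_1\int V\,d\mu$. Lemma A.1 and the ergodic theorem give
$$
R(Z)\le C_0\big(1+\limsup_{t\to\infty}\beta(t)^2\big)\quad\text{a.s.}
$$

*Step 4. Treat finite horizons.* Let $\beta$ be a deterministic constant, and let $\gamma>\gamma'>C_0(1+\beta^2)$. For $c,\delta,T>0$, consider the event
$$
\mathcal E=\big\{|Z(t)|\le(ce^{-\gamma t}+\delta)|z(0)|\ \text{ for all }t\in[0,T]\big\}. \tag{12}
$$
Put $T_*=\min\{T,\gamma^{-1}\log(1/\delta)\}$. On $\mathcal E$, inequality (11) gives $N(t)\le U'-(\gamma-\gamma')t$ for $t\le T_*$, where
$$
U'=U+\log(c+1)+\sup_{t\ge0}\Big(C_1(1+\beta^2)\int_0^tV\,d\tau-\gamma't\Big).
$$
The supremum is finite a.s. and depends only on $\eta$. By Lemma A.1, for $\delta<1$ and every $b>0$,
$$
\mathbb P(\mathcal E)\le\mathbb P(U'>b)+\frac b{(\gamma-\gamma')T_*}.
$$
Let $T_*\to\infty$ and then $b\to\infty$. Restoring $\varepsilon$, we obtain the main bound.

**Theorem 4.1.** *Let $n\ge4$, and consider (3) under Assumption 2.1 with $z(0)\ne0$. There is a constant $C_0<\infty$, depending only on $n$, the $q_i$ and the ratios $\varepsilon_i/\varepsilon$, with the following properties.*

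*(i) Almost surely,*
$$
R(Z)\le C_0\Big(\frac1\varepsilon+\varepsilon\limsup_{t\to\infty}\beta(t)^2\Big).
$$

*(ii) Let $\beta$ be a deterministic constant, $c>0$ and $\gamma>C_0(\varepsilon^{-1}+\varepsilon\beta^2)$. Then the probability of (12) tends to zero as $T\to\infty$ and $\delta\to0$, uniformly in $u$, $\xi$ and $Z(0)$.*

**Remark 4.1.** For the Riccati filter $\dot\Gamma=h\Gamma-h\Gamma\hat H\Gamma$, we have $E=hD^{-1}(\hat H\Gamma-I)D$. While $\hat H$ and $\Gamma$ stay in a given bounded set, $\beta$ is therefore bounded independently of $K$. Part (ii) applies up to any stopping time before which these bounds hold, since we may set $u=0$ and $\xi=0$ afterwards.

The event (12) has the form of the bounds of Liu and Krstic (2014), whose probability tends to one as $\varepsilon\to0$. Part (ii) shows that, for fixed $c$ and $\beta$, no choice of $u$ can substitute for this limit.

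### 4.2. At most three parameters

We consider (4) and first apply Lemma A.2, with $\Pi_k$ the projection onto $s(k\Delta)^\perp$. For $n=1$, we have $\Pi_k=0$ and $\gamma^*=\infty$.

For $n=2$, each projection after the first multiplies the norm by $|\cos\vartheta|$, where $\vartheta$ is the angle between consecutive samples of $s$. Since $-\log|\cos\vartheta|\ge\frac12\sin^2\vartheta$, Fatou's lemma as $\Delta\to0$ gives
$$
\gamma^*\ge\frac12\int\frac{\sigma_1^2s_2^2\cos^2\eta_1+\sigma_2^2s_1^2\cos^2\eta_2}{|s|^4}\,d\mu=\infty .
$$
The integral diverges because its integrand is of order $|\eta|^{-2}$ near the origin.

The same lemma gives $\gamma^*>0$ for every $n$. Take $\Delta=1$. Given the past at time $k$, the variables $s_i(k+1)$ are independent, with variances bounded below by a positive constant. For any unit vector $v$ known at time $k$, the conditional mean of $-\log|\Pi_{k+1}v|\ge(v^Ts(k+1))^2/(2n)$ is thus at least $c>0$.

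For $n=3$ we use a different construction. It enlarges the component of $z$ along $s$ in order to exploit the drift of the perturbation.

*Step 1. Reduce to the plane.* Near $\eta^\circ=(\pi,0,\pi/2)$, put
$$
Y=(s_1,s_2)^T/s_3,\qquad \alpha=-z_3,\qquad x=(z_1,z_2)^T+\alpha Y .
$$
Then (4) is equivalent to
$$
dx=\alpha\,dY,\qquad\dot\alpha=s_3u. \tag{13}
$$
Write $dY=LY\,dt+\Sigma\,dW$. We have $LY(\eta^\circ)=(\pi/\varepsilon_1,0)^T$ and
$$
\Sigma\Sigma^T=s_3^{-2}\big[\operatorname{diag}(\sigma_1^2\cos^2\eta_1,\ \sigma_2^2\cos^2\eta_2)+\sigma_3^2\cos^2\eta_3\,YY^T\big].
$$
Hence $G=(\Sigma\Sigma^T)^{-1/2}$ is smooth near $\eta^\circ$, and its first derivatives vanish at $\eta^\circ$. The variable $X=Gx$ satisfies
$$
dX=\alpha\,(G\Sigma\,dW+B\,dt)+\sum_k(\partial_kG)G^{-1}X\,dW_k+(LG)G^{-1}X\,dt,
$$
where $B=G\,LY+\sum_k\partial_kG\,\partial_kY$. The rows of $G\Sigma$ are orthonormal, and $B(\eta^\circ)=(b,0)^T$ with $b=\pi/(\varepsilon_1\sigma_1)>0$.

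Given a small $\nu>0$, choose balls $\mathcal U_1\subset\mathcal U_2\subset\mathcal U_3$ centered at $\eta^\circ$, with strictly increasing radii, such that on $\mathcal U_3$
$$
s_3>1/2,\qquad |B-B(\eta^\circ)|\le\nu,\qquad \|(\partial_kG)G^{-1}\|\le\nu .
$$

*Step 2. Produce a large negative drift.* Suppose that $\eta(0)\in\mathcal U_1$ and $|z(0)|=1$, and treat $\alpha$ as the control for the moment. Let $\tau_0$ be the smaller of $1/2$ and the exit time of $\eta$ from $\mathcal U_2$. Then $\mathbb E\tau_0$ is bounded below by a positive constant, uniformly in $\eta(0)$.

Fix $A\ge1$, and use the following rule if $x(0)\ne0$. At each update, the first being at time $0$, set $\alpha=-A|X|\operatorname{sgn}X_1$, with $\operatorname{sgn}0=1$. Update again when $X$ has moved by $\nu$ times its norm at the last update. From $\tau_0$ on, set $\alpha=0$. If $x(0)=0$, take $\alpha=0$ throughout.

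Because $|\alpha|\le CA|x|$, the Itô coefficients of $\log|x|$ are bounded. Thus $x$ neither vanishes nor explodes, and by continuity the updates do not accumulate. Also,
$$
\mathbb E\sup_t\big(|x|^2+\alpha^2\big)\le C_A,\qquad \mathbb E\log^2\frac{|x(\tau_0)|}{|x(0)|}\le C_A . \tag{14}
$$

Write $X=|X|(\cos\vartheta,\sin\vartheta)^T$, $a=\alpha/|X|$ and $\kappa=\min\{1,b/2\}$. Consider
$$
\Psi=\log|X|-(\kappa/A)\cos^2\vartheta .
$$
The function $\log|X|$ is harmonic, and the Laplacian of $\cos^2\vartheta$ is $(2-4\cos^2\vartheta)/|X|^2$. Before $\tau_0$, the drift of $\Psi$ is therefore
$$
-\frac{\kappa a^2}A(1-2\cos^2\vartheta)+ab\cos\vartheta+O\big(\nu|a|+|a|/A+1\big).
$$
The update rule ensures that $|a|=A(1+O(\nu))$ and $a\cos\vartheta=-A|\cos\vartheta|+O(\nu A)$. Since $2\kappa\le b$, the drift is at most $-\kappa A+C(\nu A+1)$, with $C$ independent of $\nu$ and $A$.

Fix $\nu$ so that $C\nu\le\kappa/2$. Then $\mathbb E\log(|x(\tau_0)|/|x(0)|)\le C-cA$. By (14) and $|x(0)|\le C$, there is a truncation level $l_A$, depending only on $A$, such that
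$$
\mathbb E\max\{\log|x(\tau_0)|,-l_A\}\le C-cA . \tag{15}
$$
Taking $l_A\ge cA$ covers the case $x(0)=0$ as well.

*Step 3. Realize the control through $u$.* Extend $\alpha$ to negative times by the value $-z_3(0)$. For $\tau\le1/2$, let
$$
\alpha_\tau(t)=\frac1\tau\int_{t-\tau}^t\alpha(t')\,dt' .
$$
Apply $u=\dot\alpha_\tau/s_3$ until time $\tau_0+\tau$ or the exit from $\mathcal U_3$, whichever comes first. Then apply $u=0$ until time $1$. While $u$ is active, (13) holds with $\alpha_\tau$ in place of $\alpha$.

Let $\tau\to0$. By (14) and dominated convergence, $\alpha_\tau\to\alpha$ in $L^2(dt\times d\mathbb P)$. Moreover $\alpha_\tau(\tau_0+\tau)=0$, and the probability of an earlier exit from $\mathcal U_3$ tends to zero. Hence $z(1)\to(x(\tau_0),0)$ in probability.

We also have $\mathbb E\sup_{t\le1}|z(t)|^2\le C_A$, uniformly in $\tau$. By uniform integrability, for small $\tau$ inequality (15) holds with $z(1)$ in place of $x(\tau_0)$ and with $C$ increased by one. We use the first $\tau\in\{1/2,1/3,\dots\}$ with this property, which is a Borel function of the initial data.

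*Step 4. Repeat.* On each interval $[k,k+1]$ with $\eta(k)\in\mathcal U_1$ and $z(k)\neq0$, apply this construction, scaled by $|z(k)|$. On all other intervals, take $u=0$.

The increments of $\log|z(k)|$, truncated below at $-l_A$, have bounded conditional second moments. Their conditional means are at most $(C-cA)\mathbf 1\{\eta(k)\in\mathcal U_1\}$. By the Borel–Cantelli lemma, the overshoot of $\log|z|$ within the $k$th interval is $o(k)$.

The martingale strong law and the ergodic theorem now yield $R(z)\ge(cA-C)\mu(\mathcal U_1)$ a.s. Since $A$ is arbitrary, $\gamma^*=\infty$. Together with Theorem 4.1 and time scaling, this gives the full classification.

**Theorem 4.2.** *Consider (4) with $s_i=\sin\eta_i$, under Assumption 2.1. If $n\le3$, then $\gamma^*=\infty$. If $n\ge4$, then $\gamma^*=C^*/\varepsilon$, where $0<C^*<\infty$ depends only on $n$, the $q_i$ and the ratios $\varepsilon_i/\varepsilon$.*

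**Remark 4.2.** The construction for $n=3$ relies on large overshoots and on visits to $\mathcal U_1$, which may be rare. It shows that the hypothesis $n\ge4$ in Theorem 4.1 cannot be weakened. We do not propose it as a practical design.

## 5. Conclusions

For sines of OU processes at a fixed time scale, and with a constant inverse-Hessian estimate, causal processing of the output can make Newton-based extremum seeking arbitrarily fast exactly when $n\le3$. With more parameters, unbounded rates require a faster or different perturbation, or an update direction that is not tied to the demodulation vector by a slowly varying matrix. For the Gaussian perturbations (5) the limit is explicit. We have not evaluated the constant $C^*$ of Theorem 4.2.

## Appendix A. Two auxiliary lemmas

**Lemma A.1.** *Let $N$ be a continuous local martingale on a stochastic interval $[0,\tau)$, $\tau\le\infty$, with $N(0)=0$. The event that $N(t)\to-\infty$ as $t\uparrow\tau$ has probability zero. For $b,b'>0$, the probability that $N$ reaches $-b'$ before exceeding $b$ is at most $b/(b+b')$.*

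Both statements follow from the representation of $N$ as a time-changed Brownian motion (Revuz & Yor, 1999, Chapter V).

For the second lemma, let $\varphi$ and $X$ be as in Section 3, or let $m=1$ and $\varphi=X=s$. Let $X_k^+$ be the pseudoinverse of $X_k=X(k\Delta)$, and let $\Pi_k=I-X_kX_k^+$.

In both cases $\mathbb E\log^+\|X_k^+\|<\infty$. For $X=s$ this is immediate. For (5) with $n\ge m$, the diagonal entries of $(X^TX)^{-1}$ are multiples of inverse $\chi^2$ variables. For $n<m$, apply the same fact to the first $n$ columns.

**Lemma A.2.** *Suppose that $\mathbb E\log|\Pi_{l-1}\cdots\Pi_0v|\le-(l-1)\lambda$ for all $l\ge1$ and all unit vectors $v$. Then $\gamma^*\ge\lambda/\Delta$.*

*Proof.* Choose polynomials $\psi_0,\dots,\psi_{m-1}$ such that $\int_0^1\psi_j(t)\,t^i/i!\,dt=\delta_{ij}$ for $0\le i,j<m$. Let $\tau<\min\{1,\Delta\}$ and $(g_0,\dots,g_{m-1})^T=X_k^+z(k\Delta)$. Apply
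$$
u(k\Delta+t)=\sum_jg_j\tau^{-j-1}\psi_j(t/\tau),\qquad0\le t\le\tau,
$$
and set $u=0$ for the rest of the period. Taylor's formula gives $z((k+1)\Delta)=Q_kz(k\Delta)$, where the matrices $Q_k$ form a stationary mixing sequence and
$$
\|Q_k-\Pi_k\|\le C\|X_k^+\|\sup_{t\le\tau}\big|\varphi^{(m-1)}(k\Delta+t)-\varphi^{(m-1)}(k\Delta)\big| .
$$

Within a period, $|z|$ grows by at most the factor $1+C_\tau\|X_k^+\|\sup|\varphi|$. The logarithm of this factor is stationary and integrable, hence $o(k)$ a.s. Submultiplicativity and the ergodic theorem give
$$
R(z)\ge-\frac1{l\Delta}\,\mathbb E\log\|Q_{l-1}\cdots Q_0\|\quad\text{a.s.}
$$
By the reverse Fatou lemma, the upper limit of this expectation as $\tau\to0$ is at most $\mathbb E\log\|\Pi_{l-1}\cdots\Pi_0\|$.

For any matrix $\Pi$, we have $|\Pi v|\ge\|\Pi\|\,|v^Tv_0|$, where $v_0$ is a top right singular vector. Averaging the hypothesis over $v$ on the unit sphere thus gives
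$$
\mathbb E\log\|\Pi_{l-1}\cdots\Pi_0\|\le-(l-1)\lambda+C_n .
$$
It remains to let $l\to\infty$. ∎

## Appendix B. Proof of the drift estimate (10)

We use the notation of Section 4.1. All constants depend only on $n$, the $q_i$, the $\varepsilon_i$ and, after Step 1, $\kappa$.

At the point considered, relabel the channels so that $|y_1|\ge\dots\ge|y_n|$. Put $I=\{1,2\}$, $B=\{3,\dots,n\}$ and
$$
g_i=\partial_is_i=\sigma_i^2y_i,\qquad t_i=\sqrt{w_i}\,g_i,\qquad T=\operatorname{diag}(t_i),\qquad v_i=\sqrt{w_i}\,s_i,\qquad \hat v=v/|v| .
$$
A subscript $I$ or $B$ on a vector means that its other entries are set to zero. From the definition of $r$,
$$
c_1\kappa\rho_2\rho_3\le r\le c_2\kappa\rho_2\rho_3,
$$
where $c_1,c_2$ depend only on $n$.

*Step 1. Choose $\kappa$.* Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the form $\sum_ig_i^2p_i^2$ on $s^\perp$. Let $i_*$ be an index that maximizes $|s_i|$.

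For $j\le3\le n-1$, consider the vectors $p\perp s$ supported on $i_*$ and on the $j$ other indices with largest $|\cos\eta_i|$. They form a space of dimension $j$. On it, $|p_{i_*}|\le\sum_{i\ne i_*}|p_i|$, so the form is at least $c_0\rho_j^2|p|^2$. The min–max principle gives $\lambda_j\ge c_0\rho_j^2$, with $c_0$ independent of $\kappa$.

The map $p\mapsto(p_i/\sqrt{w_i})_i$ takes $s^\perp$ onto $v^\perp$. It shows that the compression of $T^2$ to $v^\perp$ has eigenvalues $\lambda_j/(\lambda_j+r)$. Therefore
$$
\operatorname{tr}T^2-|T\hat v|^2-2\ \ge\ \frac{\lambda_3}{\lambda_3+r}-\frac{2r}{\lambda_2}\ \ge\ \Big(\frac{c_0}{c_0+c_2}-\frac{2c_2\kappa}{c_0}\Big)\frac{\rho_3}{\rho_2}. \tag{B.1}
$$
Fix $\kappa$ so that the last bracket is positive.

*Step 2. Show that $V$ is integrable.* As a function of $y_i$, each of $e_1,e_3$ has the form $a+by_i^2$ with $a,b\ge0$. In both cases $b/(a+by_i^2)\le C/\max\{y_i^2,\rho_3^2\}$. Since $\partial_iy_i=-s_i$, it follows that
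$$
|\partial_i\log r|^2+|\partial_i^2\log r|\le C/\max\{y_i^2,\rho_3^2\}. \tag{B.2}
$$
In particular $|L\log r|\le C(1+|\eta|)/\rho_3^2$.

For $n=4$ we need a cancellation. In this case
$$
e_3=y_1^2y_2^2(y_3^2+y_4^2)(1+\vartheta),\qquad\vartheta=(y_1^{-2}+y_2^{-2})\frac{y_3^2y_4^2}{y_3^2+y_4^2}.
$$
The contributions to $\sum_i\partial_i^2\log r$ from $e_1$, and those with $i\in I$, are $O(\rho_2^{-2})$. For $i=3,4$, replacing $\partial_i^2$ by $\partial^2/\partial y_i^2$ makes an error $O(1)$.

In the variables $(y_3,y_4)$, the function $\log(y_3^2+y_4^2)$ is harmonic. The Laplacian of $\log(1+\vartheta)$ is $O(\rho_2^{-2})$, because the fraction in $\vartheta$ is homogeneous of degree two and smooth away from the origin. Hence, for $n=4$,
$$
|L\log r|\le C(1+|\eta|)/(\rho_2\rho_3).
$$

For $k\ge j\ge0$, the measure $(1+|\eta|^2)d\mu$ gives mass at most $C2^{-k(n-2)}$ to $\{\rho_3\le2^{-k}\}$. It gives mass at most $C2^{-j-k(n-2)}$ to $\{\rho_2\le2^{-j},\ \rho_3\le2^{-k}\}$. Dyadic summation shows that $1/(\rho_2\rho_3)$ is integrable for this measure when $n\ge4$, and that $\rho_3^{-2}$ is integrable when $n\ge5$. The function $|s|^{-2}$ is integrable for it when $n\ge3$. Thus $\int V\,d\mu<\infty$ for all $n\ge4$.

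*Step 3. Differentiate the weights.* Let $m_i=\frac12\log w_i$ and $\chi=-\frac12\nabla\log r$. Write
$$
\begin{aligned}
-2m_i&=\log g_i^2+\log(1+\vartheta_i),&\vartheta_i&=r/g_i^2&&(i\in I),\\
-2m_i&=\log r+\log(1+\vartheta_i),&\vartheta_i&=g_i^2/r&&(i\in B).
\end{aligned}
$$
In both cases, (B.2) gives $\vartheta_i=O(\rho_3/\rho_2)$, $\nabla\vartheta_i=O(1/\rho_2)$ and $\partial_k^2\vartheta_i=O(1/(\rho_2\rho_3))$. Consequently,
$$
\nabla m_i=\mathbf 1_B(i)\,\chi+O(1/\rho_2),\qquad Lm_i=O(V). \tag{B.3}
$$

For $i\in I$, we have $c\le w_i\le C/\rho_2^2$ and $|t_i|\le1$. For $i\in B$, the weight $w_i$ is comparable to $1/(\rho_2\rho_3)$, and
$$
t_i^2\le C\rho_3/\rho_2,\qquad 1-t_i^2=rw_i\ge c .
$$
These bounds and (B.2) give
$$
|\chi|\le C/\rho_3,\qquad|T\chi|\le C\sqrt V,\qquad|\hat v_I|\le C\sqrt{\rho_3/\rho_2}. \tag{B.4}
$$
For the last inequality, use $|v|\ge|v_3|$ if $|s_3|\ge1/2$. Otherwise $\rho_3\ge c$, and the inequality is trivial.

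*Step 4. Apply Itô's formula.* By homogeneity in $Z$, assume that $F=1$ at the point considered. Let $\alpha$ be the minimizer in (8) there, and let $x_i=\sqrt{w_i}(z_i-\alpha s_i)$. At this point $|x|\le1$ and $x^Tv=0$.

With $Z$ and $\alpha$ held fixed as $\eta$ varies,
$$
F=|x|^2-(x^Tv)^2/|v|^2+|\zeta|^2 .
$$
Let $X_{ik}=\partial_kx_i$ and $Y_{ik}=\partial_kv_i$. With $\|\cdot\|$ denoting the Frobenius norm,
$$
L\log F=2x^TLx+\|X\|^2-\frac{|X^Tv+Y^Tx|^2}{|v|^2}-2|X^Tx|^2 . \tag{B.5}
$$

Put
$$
\Lambda=|\alpha|\big(\sqrt{\rho_3/\rho_2}+|x_B|\big).
$$
Directly from (9),
$$
|\alpha|(1+|\eta|)\Big(\frac1{\rho_2}+\frac{|x_B|}{\sqrt{\rho_2\rho_3}}\Big)+\frac{|\alpha|}{|s|}\le C\Lambda\sqrt V. \tag{B.6}
$$
For the last term, note that $|s|\le1/2$ implies $\rho_3\ge c$. Since $x_B^T\hat v=-x_I^T\hat v_I$, (B.4) also gives
$$
|x_B^T\hat v|\,|\chi|\le C\sqrt V. \tag{B.7}
$$

By (B.3) and $|v|\ge c|s|$,
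$$
\begin{aligned}
Lx_i&=x_i\big(Lm_i+\tfrac12|\nabla m_i|^2\big)-\alpha\big(\sqrt{w_i}\,Ls_i+t_i\,\partial_im_i\big),\\
X&=x_B\chi^T-\alpha T+O(1/\rho_2),\\
(X^Tv+Y^Tx)/|v|&=2(x_B^T\hat v)\chi-\alpha T\hat v+O(1/\rho_2+1/|s|).
\end{aligned}
$$
Here $|Ls_i|\le C(1+|\eta|)$.

We substitute these expressions into (B.5). Every cross term between $\alpha T$ and $\chi$ is at most $C|\alpha||x_B||T\chi|\le C\Lambda\sqrt V$. The other error terms are controlled by (B.3), (B.4), (B.6) and (B.7). Up to errors $O(V+\Lambda\sqrt V)$, we obtain
$$
\begin{aligned}
2x^TLx&\simeq|x_B|^2|\chi|^2,\\
\|X\|^2&\simeq|x_B|^2|\chi|^2+\alpha^2\operatorname{tr}T^2,\\
|X^Tv+Y^Tx|^2/|v|^2&\simeq\alpha^2|T\hat v|^2,\\
|X^Tx|^2&\simeq|x_B|^4|\chi|^2+\alpha^2|Tx|^2 .
\end{aligned}
$$

The terms in $|\chi|^2$ add up to $2|x_B|^2(1-|x_B|^2)|\chi|^2\ge0$. The terms in $\alpha^2$ add up to
$$
\alpha^2\big(\operatorname{tr}T^2-|T\hat v|^2-2|Tx|^2\big)\ge c\Lambda^2,
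$$
by (B.1) and $1-|Tx|^2\ge\sum_i(1-t_i^2)x_i^2\ge c|x_B|^2$. Hence
$$
L\log F\ge c\Lambda^2-C(V+\Lambda\sqrt V).
$$

*Step 5. Add the motion of $Z$.* The term containing $u$ in (3) does not change $F$. Since $|Z|\le C(1+|\alpha|)$, the term $\xi$ contributes, in absolute value, at most
$$
C\beta(1+|\alpha|)\Big(\frac1{\rho_2}+\frac{|x_B|}{\sqrt{\rho_2\rho_3}}\Big)\le C\beta\,(V+\Lambda\sqrt V).
$$
Here we used (B.6) and $V\ge c$. Finally, $L\log r\ge-V$. The drift of $\log(rF)$ is therefore at least
$$
c\Lambda^2-C(1+\beta)(V+\Lambda\sqrt V)\ge-C(1+\beta^2)V .
$$
This is (10). ∎
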